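# Fast-Forwarding Belief Propagation via Non-Backtracking Chebyshev Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a ferromagnetic Ising model on an arbitrary graph, Koehler [8] proved that loopy belief propagation (BP), started from the all-ones messages, converges to the global optimum of the Bethe approximation. For symmetric linear iterations, the Chebyshev method obtains the progress of $T$ steps in about $\sqrt T$ steps. This paper asks *whether BP can be fast-forwarded in the same way, on every instance and at every message*. Let $\beta$ bound the couplings. We give a deterministic message-passing algorithm that runs for $\tilde O(e^{\beta}\sqrt T)$ rounds. Up to an additive $\delta$, each message it returns is at least as close to the optimal fixed point as the corresponding BP message after $T$ rounds. The degrees and the nonnegative fields are arbitrary, the model may be critical, and the dependence on the graph size and on $1/\delta$ is polylogarithmic. We prove a matching lower bound of $\Omega(\min\{T,e^\beta\sqrt T\})$ rounds for all local algorithms. The main tool is an inequality showing that the non-backtracking walk associated with BP quickly forgets its direction.

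## 1 Introduction

Belief propagation is a basic inference algorithm for graphical models [13, 21], with uses in coding, constraint satisfaction and statistical physics [11]. Each vertex communicates only with its neighbors, so the natural measure of its cost is the number of rounds. Specifically, let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with couplings $J_{ij}\in(0,\beta]$ and fields $h_i\ge0$. The ferromagnetic Ising model on $\{\pm1\}^{\mathcal V}$ has weights $\exp(\sum_{ij\in\mathcal E}J_{ij}x_ix_j+\sum_ih_ix_i)$. With $\theta_{ij}=\tanh J_{ij}$, BP iterates
$$
\nu^{(t+1)}=\phi(\nu^{(t)}),\qquad \phi_{i\to j}(\nu)=\tanh\Big(h_i+\sum_{k\in\mathcal N(i)\setminus j}\operatorname{artanh}(\theta_{ki}\nu_{k\to i})\Big),\qquad \nu^{(0)}=\mathbf 1. \tag{1}
$$

Dembo and Montanari [5] proved exponential convergence for bounded degrees and positive fields. Koehler [8] showed that the limit $\nu^*$ always gives the global Bethe optimum, and that convergence can be only polynomial. Since BP is slow on some instances, one would like an accelerated version. A square-root speedup is classical for symmetric linear iterations [7, 16], and Rebeschini and Tatikonda [14] obtained one for a min-sum algorithm on the quadratic consensus problem. We know of no instance-by-instance speedup of this kind for BP in a discrete model.

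There are two obstacles. First, BP is nonlinear and need not be a strict contraction. Second, its Jacobian is a weighted non-backtracking matrix, whose spectrum is complex, so the Chebyshev method does not apply directly. The usual remedy is to pass to the symmetric Bethe Hessian [19], but this can destroy the conditioning. On a star with $d$ leaves, zero fields and a fixed coupling, BP ends after two rounds, while the diagonally normalized Bethe Hessian has condition number $\Theta(d)$.

**Our contributions.** We determine, up to logarithmic factors, how many rounds are needed to match $T$ rounds of BP.

- We give an algorithm, FastBP, that matches $T$ rounds of BP in $\tilde O(e^\beta\sqrt T)$ rounds on every ferromagnetic model (Theorem 4.4). The guarantee covers every message, every belief and the free energy estimate. Thus any convergence bound for BP, even one valid for a single instance, is accelerated.
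- We prove that the linearized BP walk forgets its direction within $\tilde O(e^{2\beta})$ steps, whatever the degrees (Lemma 4.1). This reduces its nonsymmetric linear systems to symmetric ones that the Chebyshev method solves quickly.
- We show that the round bound is optimal in both $T$ and $\beta$ (Theorem 5.1), and that no such speedup exists if the fields may have mixed signs (Proposition 5.2).
- As a consequence, estimating the Bethe free energy to error $\epsilon$ per edge has round complexity $\tilde\Theta(\min\{1/\epsilon,\ e^{3\beta/2}\epsilon^{-1/4}\})$ on graphs of arbitrary degree.

**Paper structure.** Sec. 2 reviews BP and states the problem. Sec. 3 replaces BP by a few implicit steps, and Sec. 4 accelerates those steps. Sec. 5 gives lower bounds and open problems, and Sec. 6 concludes. *All proofs and further related work are in the Appendix.*

## 2 Notations and Preliminaries

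**Notations.** The graph is simple, with $n$ vertices and $m$ edges. Let $\xi=1+e^{2\beta}$, so that $\theta_{ij}\le1-1/\xi$. The letters $e,f$ denote directed edges, and $\bar e$ is the reverse of $e$. For $e=(i\to j)$, we write $f\prec e$ if $f=(k\to i)$ with $k\ne j$. Inequalities, products, powers and minima of vectors are entrywise. Given $\nu\in[0,1]^{2m}$, put
$$
\alpha_e=\theta_e\nu_e,\qquad u_e=\operatorname{artanh}\alpha_e,\qquad b_i(\nu)=\tanh\Big(h_i+\sum_{k\in\mathcal N(i)}u_{k\to i}\Big).
$$
The number $b_i$ is the *belief* at $i$. We call $\nu$ a *supersolution* if $\phi(\nu)\le\nu$. For positive vectors, $\mathsf d(\nu,\nu')=\|\log\nu-\log\nu'\|_\infty$ is Thompson's metric.

### 2.1 Revisiting BP and its convergence bound

The iterates (1) are supersolutions and decrease to the largest fixed point $\nu^*$. BP estimates the free energy by
$$
\mathcal F(\nu)=\sum_i\log\Big[e^{h_i}\prod_{k}(1+\alpha_{k\to i})+e^{-h_i}\prod_k(1-\alpha_{k\to i})\Big]+\sum_{ij\in\mathcal E}\log\frac{\cosh J_{ij}}{1+\theta_{ij}\nu_{i\to j}\nu_{j\to i}} .
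$$
Let $\mathcal F^*$ be the maximum of the Bethe functional over locally consistent marginals. That functional is affine in $h$, with the vertex magnetizations as coefficients. At a BP fixed point $\nu$, the associated marginals are locally consistent, have magnetizations $b_i(\nu)$, and have Bethe value $\mathcal F(\nu)$ [21].

**Lemma 2.1** (Convergence of BP [8, Theorem 1.3]). *For every ferromagnetic model, $0\le\mathcal F^*-\mathcal F(\nu^{(t)})\le\sqrt{8mn(1+\beta)/t}$. In particular, $\mathcal F(\nu^*)=\mathcal F^*$.*

We also use the following monotonicity and concavity properties, versions of which underlie [5, 8].

**Lemma 2.2.** *Let $e=(i\to j)$, $\nu\in[0,1]^{2m}$ and $h\ge0$.*

*(a) We have $0\le\partial\phi_e/\partial\nu_f\le\theta_f$ and $0\le\partial\phi_e/\partial h_i\le1$. All second partial derivatives of $\phi_e$ in $(\nu,h)$ are nonpositive.*

*(b) For $\lambda\in[0,1]$, $\phi_e(\lambda\nu)\ge\lambda\phi_e(\nu)+(1-\lambda)\tanh h_i$. The intercept $H_e(\nu)=\phi_e(\nu)-\sum_f\nu_f\partial_f\phi_e(\nu)$ is nondecreasing in $\nu$ and is at least $\tanh h_i$.*

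*(c) We have*
$$
\frac{\partial\mathcal F}{\partial\nu_{\bar e}}=-\frac{\theta_e(\nu_e-\phi_e(\nu))}{(1+\theta_e\phi_e(\nu)\nu_{\bar e})(1+\theta_e\nu_e\nu_{\bar e})}.
$$
*Hence $\mathcal F$ does not decrease along a decreasing path of supersolutions. One such path is the segment from a supersolution $\nu$ to $\phi(\nu)$.*

### 2.2 Problem formulation

Computation proceeds in synchronous rounds. Each vertex knows its field, its incident couplings and the parameters $n,\beta,T,\delta$. It outputs the coordinates of the edges leaving it. As in BP, a round of our algorithm sends $O(1)$ real numbers per edge and takes $O(\deg i)$ operations at vertex $i$. Our lower bounds allow unlimited messages, unlimited computation, shared randomness and full knowledge of the graph and couplings.

**Definition 2.3** (Fast-forwarding). An algorithm *$(T,\delta)$-fast-forwards BP* if, on every instance, its output $\hat\nu$ satisfies
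$$
\nu^*_e-\delta\ \le\ \hat\nu_e\ \le\ \nu^{(T)}_e+\delta\qquad\text{for every directed edge }e .
$$

## 3 Belief Propagation via Implicit Steps

We first show that very small fields and couplings can be raised at little cost. We then show that logarithmically many implicit steps overtake $T$ steps of BP.

### 3.1 Stability under a small field

At criticality, $\nu^*$ is not Lipschitz in $h$. The next inequality is a substitute that holds on every graph. Write $c_{ij}(\nu)=\nu_{i\to j}\nu_{j\to i}$.

**Lemma 3.1** (Error bound). *Suppose all $h_i>0$. Every supersolution $\bar\nu$ with residual $r=\bar\nu-\phi(\bar\nu)$ satisfies*
$$
\sum_{ij\in\mathcal E}\theta_{ij}\big(c_{ij}(\bar\nu)-c_{ij}(\nu^*)\big)^2\le768\,\xi\sum_e\theta_er_e\bar\nu_{\bar e}.
$$

**Lemma 3.2** (Stability). *For any $h\ge0$, adding $\eta\le1$ to every field raises each coordinate of each iterate $\nu^{(t)}$ by at most $8(n\xi)^2\eta^{1/4}$.*

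For $D\ge10$, call a model *$D$-regularized* if $\tanh h_i\ge e^{-D}$ and $e^{-D}\le\theta_e\le 1-1/\xi$ for all $i$ and $e$. Lemma 3.2 lets us work with such a model, with $D=O(\log(n\xi/\delta))$. Its map $\phi$ takes values in the box $\mathcal B=[e^{-D},1]^{2m}$ and is nonexpansive in $\mathsf d$ by Lemma 2.2.

### 3.2 Implicit steps overtake BP

Given $\gamma\in(0,1)$ and an anchor $a\in\mathcal B$, define
$$
\boxed{\ \Phi_{\gamma,a}(\nu)=\phi(\nu)^{1-\gamma}a^{\gamma},\qquad \mathcal S_\gamma(a)=\text{the fixed point of }\Phi_{\gamma,a}\text{ in }\mathcal B.\ } \tag{2}
$$
The map $\Phi_{\gamma,a}$ is a $(1-\gamma)$-contraction in $\mathsf d$. Hence $\mathcal S_\gamma$ is well defined and nonexpansive. It is an implicit Euler step in logarithmic coordinates. The next lemma is a one-sided form of the two-index comparison used in nonlinear semigroup theory [4].

**Lemma 3.3.** *In a $D$-regularized model, let $\gamma=1/(2T)$, $a^0=\mathbf 1$ and $a^k=\mathcal S_\gamma(a^{k-1})$. Then each $a^k$ is a supersolution, and*
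$$
\nu^*\le a^k\le\exp(2^{-k}D)\,\nu^{(T)} .
$$

Direct iteration evaluates $\mathcal S_\gamma$ in about $1/\gamma$ rounds. We now reduce this to about $\sqrt{\xi/\gamma}$.

## 4 Accelerated Message Passing

The model is $D$-regularized in Lemma 4.1, Theorem 4.2 and Lemma 4.3.

### 4.1 The linearized walk forgets its direction

Fix $\mu\in\mathcal B$ and evaluate $\phi,\alpha,b$ at $\mu$. Let $\sigma(x)=x/(1-x^2)$ and $\psi(x)=x/(1+x)^2$. In relative coordinates, the Jacobian of BP is
$$
P_{ef}=\frac{\mu_f\,\partial_f\phi_e}{\phi_e}=\frac{\sigma(\alpha_f)}{\sigma(\phi_e)}\,\mathbf 1[f\prec e].
$$
Its row sums are $1-H_e/\phi_e<1$, so it describes a non-backtracking walk with killing. For $e=(i\to j)$ we have $b_i=(\phi_e+\alpha_{\bar e})/(1+\phi_e\alpha_{\bar e})$. For $f\prec e$, this gives
$$
\pi_e:=\psi(\phi_e\alpha_{\bar e})=(1-b_i^2)\sigma(\phi_e)\sigma(\alpha_{\bar e}),\qquad K_{ef}:=\pi_eP_{ef}=(1-b_i^2)\sigma(\alpha_{\bar e})\sigma(\alpha_f). \tag{3}
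$$
All other entries of $K$ are zero, and $K_{ef}=K_{\bar f\bar e}$. At a fixed point we also have $\pi_e=\pi_{\bar e}$. To restore this second symmetry elsewhere, define
$$
\hat\pi_e=\max\{\pi_e,\pi_{\bar e}\},\qquad\chi_e=\pi_e/\hat\pi_e,\qquad\hat P=\operatorname{diag}(\chi)P,\qquad\Delta=I-\hat P .
$$
Since $\log\psi$ is 1-Lipschitz in $\log x$,
$$
1-\chi_e\le2\,\mathsf d(\mu,\phi(\mu)). \tag{4}
$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell_2(\hat\pi)$, and let $(Rz)_e=z_{\bar e}$. The row and column sums of $K$ are at most $\hat\pi$. Therefore $\|\hat P\|\le1$, and (3) gives $\hat P^*=R\hat PR$. This reversal symmetry is familiar for non-backtracking matrices [2]. Call $z$ *even* if $Rz=z$ and *odd* if $Rz=-z$, and write $z^-=(z-Rz)/2$.

Reversal symmetry alone does not allow acceleration. A walk that moves steadily around a long cycle has this symmetry, and it carries information at unit speed. Such motion is detected by an odd function that changes slowly along the walk. Our key lemma excludes these functions beyond the time scale
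$$
L=\lceil2\xi(D+2)\rceil .
$$

**Lemma 4.1** (Loss of direction). *If $\mathsf d(\mu,\phi(\mu))\le1/(2\xi)$, then every $z\in\mathbb R^{2m}$ satisfies*
$$
\|z^-\|^2\le900\big(L\langle z,\Delta z\rangle+L^2\|\Delta z\|^2\big).
$$

### 4.2 Non-backtracking Chebyshev method

We need to solve linear systems in $G=I-(1-\gamma)\hat P$. We precondition by $Q=(I+L\Delta)^{-1}$, which runs the walk for about $L$ steps. By Lemma 4.1, the odd block of the preconditioned matrix has constant condition number. Eliminating it leaves a self-adjoint system with condition number $O(1/(\gamma L))$. The Chebyshev method solves that system with about $(\gamma L)^{-1/2}$ products, each costing about $L$ rounds.

**Theorem 4.2** (Round bound of the linear solver). *Let $\gamma\le1/(4\xi D)$ and $\mathsf d(\mu,\phi(\mu))\le2\gamma D$. If $\|v\|_\infty\le1$, then $G^{-1}v$ can be computed to $\ell_\infty$ error $\epsilon\in(0,1)$ in*
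$$
O\Big(\sqrt{\xi D/\gamma}\,\big(D+\log\tfrac{n}{\gamma\epsilon}\big)^3\Big)\text{ rounds.}
$$

### 4.3 The FastBP algorithm

Let $\zeta=1/50$, and let $\operatorname{clip}$ be the entrywise projection onto the box $\mathcal W=\{\nu\in\mathcal B:\mathsf d(\nu,\mu)\le\zeta\}$. Starting from $\nu=\mu$, we keep the Jacobian fixed at $\mu$ and iterate
$$
\boxed{\ \nu\leftarrow\operatorname{clip}\Big(\nu+\mu\cdot G^{-1}\frac{\Phi_{\gamma,a}(\nu)-\nu}{\mu}\Big).\ } \tag{5}
$$
The region where this works has constant radius, however small $\gamma$ is.

**Lemma 4.3.** *Suppose $\mathsf d(\mu,\Phi_{\gamma,a}(\mu))\le\zeta\gamma$. Then $\mathsf d(\mu,\phi(\mu))\le2\gamma D$, $\mathcal S_\gamma(a)\in\mathcal W$, and each step of (5) multiplies $\|(\nu-\mathcal S_\gamma(a))/\mu\|_\infty$ by at most $1-1/(10D)$.*

We maintain this hypothesis by lowering $\gamma$ gradually.

> **FastBP$(T,\delta)$.** Set $D=\Theta(\log(n\xi/\delta))$. If $T\le2\xi D$, run BP for $T$ rounds. Otherwise:
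>
> 1. Replace $h_i$ by $h_i+2e^{-D}$ and $\theta_e$ by $\max\{\theta_e,e^{-D}\}$. Set $a=\mathbf 1$.
> 2. Repeat $\lceil\log_2(3D/\delta)\rceil$ times:
>    - Set $\gamma=1/(4\xi D)$, and compute $\mu\approx\mathcal S_\gamma(a)$ by iterating $\Phi_{\gamma,a}$.
>    - While $\gamma>1/(2T)$, set $\gamma\leftarrow\max\{1/(2T),(1-\tfrac{\zeta}{4D})\gamma\}$, and update $\mu\approx\mathcal S_\gamma(a)$ by (5) with the solver of Theorem 4.2.
>    - Set $a\leftarrow\mu$.
> 3. Return $\hat\nu=a$.

**Theorem 4.4** (Round bound of FastBP). *Let $T\ge1$, $\delta\in(0,1/2)$ and $\Lambda=\log(n\xi T/\delta)$. On every ferromagnetic Ising model with couplings at most $\beta$, FastBP $(T,\delta)$-fast-forwards BP in*
$$
O\big(e^{\beta}\sqrt T\,\Lambda^{9}\big)\text{ rounds.}
$$
*Its output also satisfies, for every vertex $i$,*
$$
b_i(\nu^*)-n\delta\le b_i(\hat\nu)\le b_i(\nu^{(T)})+n\delta,\qquad \mathcal F(\nu^{(T)})-2m\delta\le\mathcal F(\hat\nu)\le\mathcal F^*+2m\delta .
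$$

As one application, consider the worst case for the free energy. Here each vertex outputs a number, and the estimate is their sum. Lemma 3.1 bounds the error of BP by $O(\xi m/T^2)$, and we fast-forward that bound.

**Corollary 4.5.** *The value $\mathcal F^*$ can be estimated within $\epsilon m$ in $\min\{1/\epsilon,\ e^{3\beta/2}\epsilon^{-1/4}\}\cdot\operatorname{polylog}(n/\epsilon)$ rounds.*

## 5 Lower Bounds and Open Problems

Both round bounds are tight up to logarithmic factors.

**Theorem 5.1** (Lower bounds). *Let $\tanh\beta\ge1/3$. The following hold on graphs of maximum degree 4 with couplings at most $\beta$.*

*(a) Let $T\ge576$ and $\delta\le1/(2\sqrt T)$. An algorithm that $(T,\delta)$-fast-forwards BP with probability at least $2/3$ needs $\Omega(\min\{T,e^\beta\sqrt T\})$ rounds. The hard graphs have $O(T)$ vertices.*

*(b) Let $\epsilon$ be below an absolute constant. An algorithm that estimates $\mathcal F^*$ with expected absolute error at most $\epsilon m$ needs $\Omega(\min\{1/\epsilon,\ e^{3\beta/2}\epsilon^{-1/4}\})$ rounds. The hard graphs have $O(1/\epsilon)$ vertices.*

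If the fields have arbitrary signs, BP still decreases from $\mathbf 1$ to its largest fixed point, so Definition 2.3 still makes sense. Monotonicity alone, however, gives no speedup.

**Proposition 5.2.** *If negative fields are allowed, then for $T\ge2$, $(T,1/2)$-fast-forwarding needs at least $T-1$ rounds, even on 4-regular graphs with $J\equiv2$.*

Two questions remain.

1. Can the dependence on $n$ be removed if accuracy is required only on most edges?
2. Does a single-loop momentum version of (1) achieve the bound of Theorem 4.4?

## 6 Limitations and Conclusion

Our analysis has two limitations: 1) it assumes exact real arithmetic, including elementary functions; 2) its constants and logarithmic factors are large, and we make no claim about practical speed.

We have shown that $T$ rounds of ferromagnetic BP can be matched at every message in $\tilde O(\min\{T,e^\beta\sqrt T\})$ rounds, and that this is optimal. Lemma 4.1 explains the form of the bound. The linearized walk can keep its direction for about $e^{2\beta}$ steps, and beyond that scale it can be accelerated like a reversible walk.

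# Appendix

## A Basic Properties and Implicit Steps

### A.1 Proof of Lemma 2.2

As a function of one input $\alpha_f$, the update is $\phi_e=(\alpha_f+x)/(1+\alpha_fx)$ with $x\in[0,1)$. This is increasing and concave, with slope at most 1. Every other second derivative equals $\tanh''$ at a nonnegative point times nonnegative factors. This proves (a).

In particular, $\phi_e$ is concave along nonnegative directions, which gives the first claim of (b). The second follows from $\partial_fH_e=-\sum_{f'}\nu_{f'}\partial_f\partial_{f'}\phi_e\ge0$ and $H_e(0)=\tanh h_i$.

The vertex term of $\mathcal F$ at $i$ equals $\log(1+\phi_e\alpha_{\bar e})$ plus a term independent of $\nu_{\bar e}$. Differentiating gives the formula in (c). Finally, $\phi(\nu)\le x\le\nu$ implies $\phi(x)\le\phi(\nu)\le x$. ∎

### A.2 Proof of Lemma 3.1

**A path of supersolutions.** For $s\in[0,1]$, consider the equation $\nu=\phi(\nu)+sr$. Its right side maps $[0,\bar\nu]$ into itself, so there is a solution $\nu(s)\le\bar\nu$. Every solution is positive.

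The solution is unique in $[0,1]^{2m}$. Indeed, if two solutions had $\lambda=\min_e\nu'_e/\nu_e<1$, then Lemma 2.2(b) would give $\nu'\ge\phi(\lambda\nu)+sr>\lambda\nu$ in every coordinate, a contradiction. Thus $\nu(0)=\nu^*$ and $\nu(1)=\bar\nu$.

The Jacobian $B=\phi'(\nu(s))$ is nonnegative and satisfies $(I-B)\nu=H+sr>0$. Hence $(I-B)^{-1}=\sum_jB^j$. By uniqueness and the implicit function theorem, the path is $C^1$, with $\dot\nu=(I-B)^{-1}r$. It follows that $r\le\dot\nu\le\nu/s$. Writing $w=\dot\nu/\nu$ and $y=r/\nu$, we get
$$
0\le y\le w\le1/s,\qquad\phi=(1-sy)\nu,\qquad z:=\dot\phi/\phi=\frac{w-y}{1-sy}. \tag{6}
$$

**An inequality at each vertex.** The function $q(u)=\tanh u+\frac12\sinh2u$ is increasing and convex on $[0,\infty)$, with $q(0)=0$. Hence it is superadditive. With $\tau(x)=2-x^2$, we have $q(\operatorname{artanh}x)=\sigma(x)\tau(x)$.

Fix a vertex $i$, and put $u_k=u_{k\to i}$ and $F_j=h_i+\sum_{k\ne j}u_k$. Then $q(F_j)\ge\sum_{k\ne j}q(u_k)$, so Cauchy–Schwarz gives $\dot F_j^2\le q(F_j)\sum_{k\ne j}\dot u_k^2/q(u_k)$. Multiply by $q(u_j)/q(F_j)$, sum over $j$, and use superadditivity again:
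$$
\sum_j\frac{q(u_j)}{q(F_j)}\dot F_j^2\le\sum_k\frac{q(F_k)}{q(u_k)}\dot u_k^2 .
$$
Here $\dot F_j=\sigma(\phi_{i\to j})z_{i\to j}$ and $\dot u_k=\sigma(\alpha_{k\to i})w_{k\to i}$. Multiply by $1-b_i^2$ and sum over $i$. With $\pi$ given by the identity (3) at $\nu(s)$, we obtain
$$
\sum_e\pi_e\frac{\tau(\alpha_{\bar e})}{\tau(\phi_e)}z_e^2\le\sum_e\pi_{\bar e}\frac{\tau(\phi_{\bar e})}{\tau(\alpha_e)}w_e^2. \tag{7}
$$

**Comparing the two sides.** Let $c_e=\nu_e\nu_{\bar e}$ and $p_e=\psi(\theta_ec_e)\in[\theta_ec_e/4,\theta_ec_e]$. Set $X_e=\tau(\alpha_{\bar e})/\tau(\nu_e)$ and $Y_e=\tau(\nu_{\bar e})/\tau(\alpha_e)$. Both are at most 2. By (6),
$$
(1-sy_e)p_e\le\pi_e\le p_e,\qquad \tau(\phi_e)\le(1+2sy_e)\tau(\nu_e).
$$
So the $e$-th term on the left of (7) is at least
$$
p_eX_e(w_e-y_e)^2(1-2sy_e)\ge p_eX_e(w_e^2-4y_ew_e).
$$
The $e$-th term on the right is at most $p_eY_e(w_e^2+2y_{\bar e}w_e)$. Since $\tau(\alpha_e)=\tau(\nu_e)+(1-\theta_e^2)\nu_e^2$ and $1\le\tau\le2$,
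$$
X_e-Y_e\ge\tfrac14(1-\theta_e^2)(\nu_e^2+\nu_{\bar e}^2)\ge\frac{c_e}{2\xi}.
$$
Put $\Gamma=\sum_e\theta_er_e\bar\nu_{\bar e}$. Combining these estimates gives
$$
\frac1{8\xi}\sum_e\theta_ec_e^2w_e^2\le\sum_ep_e(8y_e+4y_{\bar e})w_e\le\frac{12}{s}\sum_ep_ey_e\le\frac{12\Gamma}{s}.
$$
Since $\dot c_e=c_e(w_e+w_{\bar e})$, we get $\sum_{ij\in\mathcal E}\theta_{ij}\dot c_{ij}^2\le192\,\xi\Gamma/s$. Minkowski's inequality and $\int_0^1s^{-1/2}ds=2$ finish the proof. ∎

### A.3 Proof of Lemma 3.2

Each iterate is continuous in $h$, so we may assume $h>0$. Let $\phi^\eta$ be the update with the added field, let $\bar\nu$ be its largest fixed point, and put $x=\bar\nu-\nu^*\ge0$.

We first show that the iterates differ by at most $x$. Suppose they differ by $v\in[0,x]$ at time $t$. By Lemma 2.2(a), the increment $\phi^\eta(\nu+v)-\phi(\nu)$ is nonincreasing in $\nu$. Since $\nu^{(t)}\ge\nu^*$, the next difference is at most $\phi^\eta(\nu^*+v)-\phi(\nu^*)\le x$.

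It remains to bound $x$. The vector $\bar\nu$ is a supersolution for $\phi$ with residual at most $\eta$. By Lemma 3.1, every $f$ satisfies
$$
\theta_fx_f\bar\nu_{\bar f}\le\theta_f\big(c_f(\bar\nu)-c_f(\nu^*)\big)\le\kappa:=\sqrt{1536\,\xi m\eta}.
$$
If $f\ne f'$ enter the same vertex, then $\bar\nu_{\bar f}\ge\theta_{f'}\bar\nu_{f'}\ge\theta_{f'}x_{f'}$. Hence $(\theta_fx_f)(\theta_{f'}x_{f'})\le\kappa$. So at most one edge entering each vertex has $\theta_fx_f>\sqrt\kappa$. Lemma 2.2(a) now gives
$$
x_e\le\eta+\sum_{f\prec e}\theta_fx_f\le\eta+n\sqrt\kappa+(1-1/\xi)\|x\|_\infty .
$$
Therefore $\|x\|_\infty\le\xi(\eta+n\sqrt\kappa)\le8(n\xi)^2\eta^{1/4}$. ∎

### A.4 Proof of Lemma 3.3

Let $a\ge\nu^*$ be a supersolution and let $x=\mathcal S_\gamma(a)$. The monotone map $\Phi_{\gamma,a}$ preserves $[\nu^*,a]$, so $\nu^*\le x\le a$. Then $x\ge\phi(x)^{1-\gamma}x^\gamma$, so $x$ is a supersolution. By induction, every $a^k$ is a supersolution above $\nu^*$.

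Let $E_{k,t}$ be the least nonnegative number with $a^k\le e^{E_{k,t}}\nu^{(t)}$. Lemma 2.2(b) gives $\phi(a^k)\le e^{E_{k,t-1}}\nu^{(t)}$. Hence (2) implies
$$
E_{k,t}\le(1-\gamma)E_{k,t-1}+\gamma E_{k-1,t},\qquad E_{k,0}=0,\qquad E_{0,t}\le D .
$$
Thus $\max_{t\le T}E_{k,t}\le\gamma T\max_{t\le T}E_{k-1,t}$, and $\gamma T=1/2$. ∎

## B The Non-Backtracking Chebyshev Method

### B.1 Proof of Lemma 4.1

Let $\vartheta=e^{-1/(2\xi)}$. The hypothesis gives $\alpha_e\le\vartheta\phi_e$, and the choice of $L$ gives $\vartheta^L\le e^{-D}/4$. Call a pair $f\prec e$ a *turn*, and give it the weight
$$
\omega_{ef}=\min\{1-P_{ef},\ 1-P_{\bar f\bar e}\}.
$$

**Step 1: Every non-backtracking walk with $2L+1$ turns has total weight at least $1/4$.**

Let its vertices be $i_{-L-1},\dots,i_{L+1}$. For $|t|\le L$, let $\omega_t$ be the weight of the turn at $i_t$, and let $b_t=b_{i_t}$. Let $y_t$ be $h_{i_t}$ plus the sum of $u_{k\to i_t}$ over the neighbors $k\notin\{i_{t-1},i_{t+1}\}$. Put $r_t=\tanh y_t$.

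Let $f\prec e$ be either orientation of this turn. Then
$$
2\sigma(\phi_e)=\sinh(2u_f+2y_t)\ge\sinh2u_f+\cosh2u_f\sinh2y_t .
$$
Using $\sinh2y_t\ge2r_t$, $\tanh2u_f\le2\alpha_f$ and $\alpha_f,r_t\le b_t$, we get
$$
1-P_{ef}\ge\frac{\sinh2y_t}{\tanh2u_f+\sinh2y_t}\ge\frac{r_t}{\alpha_f+r_t}\ge\frac{r_t}{2b_t}.
$$
So $r_t\le2\omega_tb_t$.

Since $\tanh$ is subadditive, $\alpha_{i_t\to i_{t+1}}\le\vartheta(r_t+\alpha_{i_{t-1}\to i_t})$, and the same holds in the opposite direction. Unrolling both recursions gives
$$
b_t\le r_t+\alpha_{i_{t-1}\to i_t}+\alpha_{i_{t+1}\to i_t}\le\sum_{|s|\le L}\vartheta^{|s-t|}r_s+2\vartheta^{L-|t|}.
$$
Choose $t$ attaining $M=\max_{|t|\le L}\vartheta^{|t|}b_t$, and multiply by $\vartheta^{|t|}$. This yields $M\le2M\sum_s\omega_s+2\vartheta^L$. Since $M\ge b_0\ge e^{-D}\ge4\vartheta^L$, we conclude that $\sum_s\omega_s\ge1/4$.

**Step 2: An odd function of low energy is small at turns of large weight.**

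Let $\kappa_e=\hat\pi_e-\sum_fK_{ef}\ge0$. Column $f$ of $K$ sums to $\hat\pi_f-\kappa_{\bar f}$, so
$$
\mathcal D(z):=\langle z,\Delta z\rangle=\frac12\sum_{f\prec e}K_{ef}(z_e-z_f)^2+\frac12\sum_e(\kappa_e+\kappa_{\bar e})z_e^2 .
$$
This form is nonnegative and invariant under $R$. Hence $\mathcal D(z^-)\le\mathcal D(z)$. We claim that every odd $x$ satisfies
$$
\sum_{f\prec e}K_{ef}\,\omega_{ef}\min\{x_e^2,x_f^2\}\le18\,\mathcal D(x). \tag{8}
$$

Fix a vertex $i$. Write $\sigma_k=\sigma(\alpha_{k\to i})$, $U=\sum_k\sigma_k$ and $x_k=x_{i\to k}$. For $e=(i\to j)$ and $f=(k\to i)$, we have $K_{ef}=(1-b_i^2)\sigma_j\sigma_k$ and $x_e-x_f=x_j+x_k$. The summand in (8) is symmetric in $j$ and $k$. At the cost of a factor 2, we may therefore keep only the turns with $\sigma_j\le\sigma_k$. For these turns, $\sigma(\phi_e)\ge U-\sigma_j\ge U/2$, so
$$
\omega_{ef}\le1-P_{ef}\le\Big(1-\sum_{f'}P_{ef'}\Big)+\frac2U\sum_{l\notin\{j,k\}}\sigma_l .
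$$
After summing over $f$, the first term contributes at most $\kappa_ex_e^2$ for each $e$. For the second, the identity $2x_j=(x_j+x_k)+(x_j+x_l)-(x_k+x_l)$ gives
$$
x_j^2\le\tfrac34\big[(x_j+x_k)^2+(x_j+x_l)^2+(x_k+x_l)^2\big].
$$
Consequently,
$$
\frac2U\sum_{j,k,l\text{ distinct}}\sigma_j\sigma_k\sigma_l\,x_j^2\le\frac92\sum_{j\ne k}\sigma_j\sigma_k(x_j+x_k)^2 .
$$
Summing over the vertices bounds the left side of (8) by $2\sum_e\kappa_ex_e^2+9\sum_{f\prec e}K_{ef}(x_e-x_f)^2\le18\,\mathcal D(x)$.

**Step 3: Transport along a stationary walk.**

Add a state $\dagger$ that is its own reverse, and set $z_\dagger=0$. Define $K_{e\dagger}=\kappa_e$, $K_{\dagger f}=\kappa_{\bar f}$ and $K_{\dagger\dagger}=W$, where we will let $W\to\infty$. Each row sum of the extended $K$ equals the corresponding column sum, and the symmetry $K_{ef}=K_{\bar f\bar e}$ persists.

Normalize the rows to obtain a Markov chain $X_0,\dots,X_N$, with $N=2L+1$. Let $\mathbb E$ denote integration when $X_0$ has the unnormalized stationary measure given by the row sums. This path measure is invariant under $(X_t)\mapsto(\bar X_{N-t})$.

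One increment of $z(X_t)$ has second moment $2\mathcal D(z)$. Its conditional mean is $-(\Delta z)_e$ at an edge $e$, and $O(1/W)$ at $\dagger$. So the conditional mean has second moment $\|\Delta z\|^2+O(1/W)$. Split $z(X_t)-z(X_0)$ into a martingale and the sum of these conditional means. Doob's $L^2$ inequality shows that $\operatorname{osc}(z)=\max_{s,t}|z(X_s)-z(X_t)|$ satisfies
$$
\mathbb E\operatorname{osc}(z)^2\le64N\mathcal D(z)+8N^2\|\Delta z\|^2+O(1/W).
$$
By reversal invariance, the same bound holds for $\operatorname{osc}(Rz)$. It therefore holds for $\operatorname{osc}(x)$, where $x=z^-$.

If the path visits $\dagger$, then $\min_tx(X_t)^2=0$. Otherwise the path is a non-backtracking walk, read backwards, with $N$ turns. Step 1 then gives
$$
\min_tx(X_t)^2\le4\sum_{t<N}\omega_{X_tX_{t+1}}\min\{x(X_t)^2,x(X_{t+1})^2\}.
$$
By stationarity and (8), $\mathbb E\min_tx(X_t)^2\le72N\mathcal D(z)$. Finally,
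$$
\|x\|^2=\mathbb E\,x(X_0)^2\le2\,\mathbb E\operatorname{osc}(x)^2+2\,\mathbb E\min_tx(X_t)^2\le272N\mathcal D(z)+16N^2\|\Delta z\|^2+O(1/W).
$$
Let $W\to\infty$ and use $N\le3L$. ∎

### B.2 Proof of Theorem 4.2

We use the standard Chebyshev bound [7, 15]. Suppose $S$ is self-adjoint with spectrum in a known interval $[\lambda_0,\lambda_1]$, where $\lambda_0>0$. Then the Chebyshev iteration solves $Sw=v$ to relative error $\epsilon'$ with $O(\sqrt{\lambda_1/\lambda_0}\log(2/\epsilon'))$ products with $S$. It computes no inner products.

**Preconditioning.** We have
$$
Q=(I+L\Delta)^{-1}=\frac1{L+1}\sum_{j\ge0}\Big(\frac L{L+1}\Big)^j\hat P^j ,
$$
so $\|Q\|\le1$ and $Q^*=RQR$. Put $g=\gamma L/(1-\gamma)$. Since $L\le2.5\,\xi D$ and $\gamma\le1/(4\xi D)$, we have $g<1$. Multiplying $Gw=v$ by $LQ/(1-\gamma)$ gives
$$
Mw=v',\qquad M=I-(1-g)Q,\qquad v'=\frac L{1-\gamma}Qv,\qquad\|M^{-1}\|\le1/g .
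$$

Let $x$ be odd and let $z=Qx$, so that $x=z+L\Delta z$. Then
$$
E:=\langle x,(I-Q)x\rangle=L\langle z,\Delta z\rangle+L^2\|\Delta z\|^2 .
$$
Lemma 4.1 gives $\|x\|\le\|z^-\|+L\|\Delta z\|\le31\sqrt E$. Hence
$$
\langle x,Qx\rangle\le(1-10^{-3})\|x\|^2\qquad\text{for odd }x. \tag{9}
$$

**Eliminating the odd block.** Let $\epsilon'\le\min\{g/4,1/2000\}$. Truncate the series for $Q$ after $O(L\log(1/\epsilon'))$ terms, so that the result $\tilde Q$ has $\|\tilde Q-Q\|\le\epsilon'$. It still satisfies $\|\tilde Q\|\le1$ and $\tilde Q^*=R\tilde QR$. On the orthogonal decomposition into even and odd vectors,
$$
I-(1-g)\tilde Q=\begin{pmatrix}X&C\\-C^*&Y\end{pmatrix}.
$$
Here $X$ and $Y$ are self-adjoint, $gI\preceq X\preceq2I$ and $\|C\|\le1$. By (9), $I/2000\preceq Y\preceq2I$.

Let $Z=\frac12\sum_{j<p}(I-Y/2)^j$, with $p=O(\log(1/\epsilon'))$ large enough that $\|Z^{-1}-Y\|\le\epsilon'$. Then $0\prec Z\preceq2000I$. Replace $Y$ by $Z^{-1}$, and replace $v'$ by $\tilde v=L\tilde Qv/(1-\gamma)$. The resulting system is equivalent to
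$$
(X+CZC^*)w^+=\tilde v^+-CZ\tilde v^-,\qquad w^-=Z(\tilde v^-+C^*w^+).
$$
The first matrix is self-adjoint with spectrum in $[g,2002]$. We solve that equation by the Chebyshev iteration to relative error $\epsilon'$.

**Error and rounds.** We changed $M$ by at most $2\epsilon'$ in norm, and $v'$ by at most $2L\epsilon'\|v\|$. The total error is therefore $O(\epsilon'L/g^2)\|v\|=O(\epsilon'/\gamma^2)\|v\|$. Since $e^{-3D}/4\le\hat\pi_e\le1/4$, converting to $\ell_\infty$ costs a factor $e^{O(D)}\sqrt m$. So we may take $\log(1/\epsilon')=O(D+\log(n/(\gamma\epsilon)))$.

A product with $R$ or $\hat P$ takes one round. For $\hat P$, each vertex forms one weighted sum over its incoming edges and subtracts one term for each outgoing edge. The total is $O(g^{-1/2}L\log^3(1/\epsilon'))$ rounds, and $g^{-1/2}L\le\sqrt{L/\gamma}$. ∎

## C Analysis of FastBP

### C.1 Variation of the Jacobian

The Jacobian can vary by much more than $\gamma$ on $\mathcal W$. However, the variation in each row is bounded by the killing in that row.

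**Lemma C.1.** *For every $\nu\in\mathcal W$ and every $e$, $\ \sum_f\mu_f|\partial_f\phi_e(\nu)-\partial_f\phi_e(\mu)|\le H_e(\mu)/4$.*

*Proof.* Let $e=(i\to j)$, $\bar\mu=\min\{\mathbf 1,e^\zeta\mu\}$ and $\lambda=e^{-2\zeta}$, so that $\mathcal W\subseteq[\lambda\bar\mu,\bar\mu]$. The function $F(t)=\phi_e(t\bar\mu)$ extends to a rational function with
$$
\frac{1-F(t)}{1+F(t)}=e^{-2h_i}\prod_{f\prec e}\frac{1-t\theta_f\bar\mu_f}{1+t\theta_f\bar\mu_f}.
$$
For $\operatorname{Re}t\ge0$, the right side has modulus at most $e^{-2h_i}<1$. So $F$ is bounded and holomorphic there, with positive real part. Poisson's formula gives a positive measure $\varrho$ such that, for real $t>0$,
$$
F(t)=\int\frac{t}{t^2+s^2}\,d\varrho(s),\qquad H(t):=H_e(t\bar\mu)=F(t)-tF'(t)=\int\frac{2t^3}{(t^2+s^2)^2}\,d\varrho(s).
$$
In particular, $H(1)\le\lambda^{-3}H(\lambda)$.

By Lemma 2.2(a), both $\partial_f\phi_e(\nu)$ and $\partial_f\phi_e(\mu)$ lie between $\partial_f\phi_e(\bar\mu)$ and $\partial_f\phi_e(\lambda\bar\mu)$. Hence the sum in the statement is at most
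$$
F'(\lambda)-F'(1)=\int_\lambda^1\frac{H'(t)}t\,dt\le\frac{H(1)-H(\lambda)}\lambda\le(\lambda^{-4}-\lambda^{-1})H(\lambda).
$$
Finally, $\lambda^{-4}-\lambda^{-1}<1/4$, and $H(\lambda)\le H_e(\mu)$ by Lemma 2.2(b). ∎

### C.2 Proof of Lemma 4.3

Write $\Phi=\Phi_{\gamma,a}$. Contraction gives $\mathsf d(\mu,\mathcal S_\gamma(a))\le\zeta$ and $\Phi(\mathcal W)\subseteq\mathcal W$. In particular, the vector to which (5) applies $G^{-1}$ has $\ell_\infty$ norm at most 1. Also,
$$
\mathsf d(\mu,\phi(\mu))\le\zeta\gamma+\gamma\,\mathsf d(a,\phi(\mu))\le2\gamma D .
$$

At $\nu\in\mathcal W$, the scaled Jacobian of $\Phi$ is
$$
A_{ef}(\nu)=\frac{\mu_f\partial_f\Phi_e(\nu)}{\mu_e}=d_e\,\frac{\mu_f\partial_f\phi_e(\nu)}{\phi_e(\mu)},\qquad d_e=(1-\gamma)\frac{\Phi_e(\mu)}{\mu_e}\Big(\frac{\phi_e(\mu)}{\phi_e(\nu)}\Big)^\gamma .
$$
Here $|d_e-(1-\gamma)|\le e^{2\zeta\gamma}-1\le\gamma/4$, so $d_e\le1$. Let $p_e=\sum_fP_{ef}=1-H_e(\mu)/\phi_e(\mu)$ and $q_e=1-(1-\gamma)p_e$. Then $q_e\ge\max\{\gamma,1-p_e\}$. By (4),
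$$
(G\mathbf 1)_e=q_e+(1-\gamma)(1-\chi_e)p_e\le q_e+4\gamma D\le5Dq_e .
$$
By Lemma C.1,
$$
\sum_f\big|A_{ef}(\nu)-(1-\gamma)\hat P_{ef}\big|\le\frac{1-p_e}4+\frac\gamma4+(1-\gamma)(1-\chi_e)p_e\le(G\mathbf 1)_e-\frac{q_e}2\le\Big(1-\frac1{10D}\Big)(G\mathbf 1)_e .
$$

Let $x=(\nu-\mathcal S_\gamma(a))/\mu$, and let $\bar A$ be the average of $A$ along the segment between these two points. Before clipping, the new error is $G^{-1}(\bar A-(1-\gamma)\hat P)x$. Since $G^{-1}$ is entrywise nonnegative, this has $\ell_\infty$ norm at most $(1-1/(10D))\|x\|_\infty$. Clipping does not increase the error in any coordinate. ∎

### C.3 Proof of Theorem 4.4

Take the least $D\ge10$ with $8(n\xi)^2(2ne^{-D})^{1/4}\le\delta/3$. Then $D=O(\Lambda)$. If $T\le2\xi D$, BP uses $T\le\sqrt{2\xi DT}$ rounds and meets every guarantee. Assume now that $T>2\xi D$.

**Accuracy of the implicit steps.** Let $k=\lceil\log_2(3D/\delta)\rceil$. We compute every approximation $\mu\approx\mathcal S_\gamma(a)$ to distance
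$$
\epsilon=\min\{\zeta/(8T),\ \delta/(3k)\}
$$
in $\mathsf d$. When $\gamma$ is lowered to $\gamma'$,
$$
\mathsf d(\mu,\Phi_{\gamma',a}(\mu))\le2\epsilon+(\gamma-\gamma')D\le\zeta\gamma'/2+\zeta\gamma/4\le\zeta\gamma'.
$$
So Lemma 4.3 and Theorem 4.2 apply. Accuracy $\epsilon$ is restored by $O(D\log(1/\epsilon))$ steps of (5), with each linear system solved to error $\epsilon/(100D)$. Since $\mathcal S_{1/(2T)}$ is nonexpansive, the output is within $k\epsilon\le\delta/3$ of the exact iterate $a^k$ in $\mathsf d$. The same bound holds in $\ell_\infty$, because all entries are at most 1.

**Comparison with BP.** The regularized update $\tilde\phi$ lies between $\phi$ and the update obtained by adding $2ne^{-D}$ to every original field. By Lemma 3.2, its $T$-th iterate is at most $\nu^{(T)}+\delta/3$. Lemma 3.3, applied to $\tilde\phi$, then gives
$$
\nu^*\le a^k\le\nu^{(T)}+2\delta/3,\qquad\phi(a^k)\le\tilde\phi(a^k)\le a^k .
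$$
Put $\nu^\circ=\min\{a^k,\nu^{(T)}\}$. Then $\nu^*\le\nu^\circ\le\nu^{(T)}$ and $\|\hat\nu-\nu^\circ\|_\infty\le\delta$. This proves the claim for messages. The claim for beliefs follows because $b_i$ is nondecreasing and 1-Lipschitz in each incoming message.

By Lemma 2.2(b), $\min\{\lambda a^k,\nu^{(T)}\}$ is a supersolution for every $\lambda\ge1$. Since $a^k>0$, these vectors form a monotone path from $\nu^\circ$ to $\nu^{(T)}$. Moreover, BP started at $\nu^\circ$ decreases to $\nu^*$. Lemmas 2.2(c) and 2.1 give $\mathcal F(\nu^{(T)})\le\mathcal F(\nu^\circ)\le\mathcal F^*$. Every partial derivative of $\mathcal F$ has magnitude at most 1, so $|\mathcal F(\hat\nu)-\mathcal F(\nu^\circ)|\le2m\delta$.

**Rounds.** There are $O(\Lambda)$ implicit steps. Each begins with $O(\xi D\Lambda)=O(\sqrt{\xi DT}\,\Lambda)$ rounds of direct iteration. It then passes through $O(\Lambda^2)$ values of $\gamma$, with $O(\Lambda^2)$ linear solves for each value. One solve takes $O(\sqrt{\xi T}\,\Lambda^{7/2})$ rounds. The total is $O(\sqrt{\xi T}\,\Lambda^{17/2})$. ∎

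### C.4 Proof of Corollary 4.5

We first bound $E_t=\mathcal F^*-\mathcal F(\nu^{(t)})$. By continuity in $h$, assume $h>0$. Put
$$
r=\nu^{(t)}-\nu^{(t+1)},\qquad\Gamma_t=\sum_e\theta_er_e\nu^{(t)}_{\bar e},\qquad A_t=\sum_{ij\in\mathcal E}\theta_{ij}\big(c_{ij}(\nu^{(t)})-c_{ij}(\nu^*)\big).
$$
Along the segment $\nu^*+s(\nu^{(t)}-\nu^*)$, the residual $\nu-\phi(\nu)$ is convex in $s$ and vanishes at $s=0$. So it is at most $sr$, and integrating Lemma 2.2(c) gives $E_t\le\Gamma_t/2$. Expanding the products and using $r\le\nu^{(t)}$ gives $\Gamma_t/2\le A_t-A_{t+1}$.

By Cauchy–Schwarz and Lemma 3.1, $A_t^2\le1536\,\xi m(A_t-A_{t+1})$. Hence $A_t\le1536\,\xi m/t$. Also $A_0\le m$, and $E_t$ is nonincreasing. Summing $E_s\le A_s-A_{s+1}$ over $0\le s\le t$, or over $\lceil t/2\rceil\le s\le t$, gives
$$
E_t\le m\min\{1/t,\ 6144\,\xi/t^2\}.
$$
If $\xi\ge1/\epsilon$, run BP for $\lceil1/\epsilon\rceil$ rounds. Otherwise apply Theorem 4.4 with $T=\Theta(\sqrt{\xi/\epsilon})$ and $\delta=\epsilon/4$. One more round expresses $\mathcal F(\hat\nu)$ as a sum of vertex outputs. ∎

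## D Lower Bounds

### D.1 The hard instances

For $N\ge4$, arrange $N$ layers of two *hubs* in a ring, and join consecutive layers completely. This graph is 4-regular. Replace each edge by a path of $\ell$ edges, each with $\theta=3^{-1/\ell}$, and put zero fields on the new vertices. The result has $4N\ell$ edges. Its couplings are at most $\beta$ whenever
$$
\ell\le\ell_\beta:=\lfloor\log3/\log\coth\beta\rfloor=\Theta(\xi).
$$
On the messages leaving hubs, $\ell$ rounds of BP equal one round on the unsubdivided graph with $\theta=1/3$. The messages in the three estimates below are those leaving hubs.

**No field.** For $x\in[0,1]$,
$$
\tanh(3\operatorname{artanh}(x/3))=\frac{x+x^3/27}{1+x^2/3}\le x-\frac29x^3. \tag{10}
$$
With zero fields, the common message $x$ therefore has $x^{-2}$ increasing by at least $4/9$ every $\ell$ rounds. After $k\ell$ or more rounds, it is at most $3/(2\sqrt k)$.

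**Weak fields.** Suppose every hub field is at most $y_0=1/(288N^3)$. Compare with the model in which every hub field equals $y_0$. By (10), its limiting message satisfies $2x^3/9\le y_0$, so $x\le1/(4N)$. Thus every hub belief at $\nu^*$ is at most $4x/3\le1/(3N)$.

**One source.** Suppose layer 0 has field 1. We claim that all messages and hub beliefs at $\nu^*$ are at least $1/(2N)$. Let
$$
F(x)=\frac{N^2+(x-N/2)^2}{2N^3},
$$
which lies in $[1/(2N),1/N]$ for $x\in[-\frac12,N+\frac12]$. Identify layers $0$ and $N$. Assign $p_k=F(k-\frac12)$ to the messages from layer $k$ to $k+1$, for $0\le k<N$. Assign $q_k=F(k+\frac12)$ to the messages from layer $k$ to $k-1$, for $0<k\le N$. For $0<k<N$,
$$
\frac{2p_{k-1}+q_{k+1}}3=p_k+N^{-3},\qquad\frac{2q_{k+1}+p_{k-1}}3=q_k+N^{-3}.
$$
If $y\le1/N$ is one of these averages, the updated message is at least $\tanh y\ge y-N^{-3}$. The updated messages leaving layer 0 are at least $\tanh1>1/N$. So one update does not decrease this assignment, and it lies below the largest fixed point. A belief is at least as large as each outgoing fixed-point message, which proves the claim.

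### D.2 Proof of Theorem 5.1

**(a)** Take $\ell=\min\{\ell_\beta,\lfloor T/576\rfloor\}$, $k=\lfloor T/\ell\rfloor$ and $N=4\lfloor\sqrt k/24\rfloor$. Consider a message leaving layer $N/2$. With no field, a valid output is at most $3/(2\sqrt k)+\delta\le1/(4N)+\delta$. With the source, it is at least $1/(2N)-\delta$. These ranges are disjoint, because $2\delta\le1/\sqrt T<1/(4N)$.

The two instances differ only at distance $N\ell/2$ from the vertex that outputs this message. With fewer rounds, the output has the same distribution on both, so it cannot be valid with probability $2/3$ on each. Finally, $N\ell=\Theta(\sqrt{\ell T})=\Theta(\min\{T,\sqrt{\xi T}\})$.

**(b)** Let $N$ be a multiple of 4, and let $S$ be the set of hubs in layers $N/4,\dots,3N/4$. Then $|S|\ge N$. Let $V(x,y)$ be the value of $\mathcal F^*$ with field $x$ on layer 0 and field $y$ on $S$. By Sec. 2.1, $\mathcal F^*$ is convex in $h$ and has $b(\nu^*)$ as a subgradient. Appendix D.1 gives
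$$
V(1,y_0)-V(1,0)\ge\frac{y_0|S|}{2N},\qquad V(0,y_0)-V(0,0)\le\frac{y_0|S|}{3N}.
$$
Therefore
$$
V(1,y_0)-V(1,0)-V(0,y_0)+V(0,0)\ge\frac1{1728N^3}.
$$
In fewer than $N\ell/8$ rounds, no vertex learns both $x$ and $y$. So the same alternating sum of expected estimates is zero. This forces $4\epsilon m\ge1/(1728N^3)$, that is, $27648\,N^4\ell\epsilon\ge1$.

Take $\ell=\min\{\ell_\beta,\lfloor10^{-7}/\epsilon\rfloor\}$, and let $N\ge4$ be the largest multiple of 4 that violates this inequality. The algorithm then needs at least $N\ell/8=\Omega(\ell^{3/4}\epsilon^{-1/4})$ rounds. ∎

### D.3 Proof of Proposition 5.2

Use the unsubdivided ring with $N=2T$, $J\equiv2$ and $h\equiv-2$. Every input satisfies $|u_e|\le2$, and $\operatorname{artanh}(\tanh^22)>1.6$. Since $-2+3(1.6)>2$, all messages remain at least $\tanh2$ forever.

Now change the field on layer 0 to $-8$. After one round, its outgoing messages are at most $-\tanh2$. Since $-2-2(1.6)+2<-2$, this bound advances one layer per round. After $T$ rounds, the forward messages leaving layer $T-1$ are at most $-\tanh2$. A valid output there is positive on the first instance and negative on the second. The instances differ only at distance $T-1$. ∎

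## E Related work

**Convergence of BP and Bethe optimization.** BP converges under weak-interaction conditions [12, 18], and on ferromagnetic models without such conditions [5, 8]. Residual scheduling [6] changes the order of the updates. Shin [17] finds approximate fixed points of general binary models of logarithmic degree in polynomial time. For attractive models, discretization and submodular minimization approximate the Bethe optimum by centralized computation [9, 20]. Theorem 4.4 gives a different type of guarantee, since it compares a local algorithm with BP itself on each instance.

**Fast-forwarding linear iterations.** On $[-1,1]$, the monomial $x^T$ is approximated by a polynomial of degree $\tilde O(\sqrt T)$ [16]. This fact underlies Carne's bound for reversible walks [3] and quantum fast-forwarding [1], from which we borrow the term. Both rely on self-adjointness, which the BP Jacobian lacks. Lemma 4.1 supplies the substitute used here. Its last step, which bounds a trajectory by forward and time-reversed martingales, follows an idea of Lyons and Zheng [10].
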